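\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\newcommand{\AK}{A_{:,\mathcal{K}}}

\title{Comparing leverage scores via pairs of unit vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Sobczyk and Gallopoulos that compares the leverage
scores of $k$ columns of a matrix with those of its best rank-$k$ approximation.
We give a short proof that needs no theory of distances or principal angles
between subspaces. Our approach is to pair the unit vectors of the two column
spaces by orthogonal projection and to compare one coordinate within each pair.
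The same pairing yields a stronger bound, which we show to be tight.
\end{abstract}

\section{Introduction}\label{sec:introduction}

This note concerns the error made when the leverage scores of a matrix of low
numerical rank are computed from a subset of its columns. Recall that the $i$-th
\textit{leverage score} of a matrix $B$ is $\theta_i(B)=\|e_i^\top W\|^2$, where
the columns of $W$ are any orthonormal basis of $\range(B)$; cf.~\cite{HW}.

When $A$ is close to having rank $k$, the scores of interest are those of its best
rank-$k$ approximation $A_k$. Sobczyk and Gallopoulos \cite{SG} estimate them from
a submatrix $\AK$ of $k$ linearly independent columns. Their main result
\cite[\S 2.2]{SG} states that
\begin{equation}\label{eq:SG}
|\theta_i(A_k)-\theta_i(\AK)|
\leq
\left(\sqrt{\theta_i(A_k)}+\sqrt{\theta_i(\AK)}\right)
\frac{\sigma_{k+1}(A)}{\sigma_k(\AK)}.
\end{equation}
The accuracy guarantees of their estimators are derived from this inequality and
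from lower bounds on $\sigma_k(\AK)$.

It is easy to see that each unit vector of $\range(\AK)$ lies within
$\sigma_{k+1}(A)/\sigma_k(\AK)$ of $\range(A_k)$. This shows that the column subset
cannot overestimate a score by much. The difficulty is to show that it cannot
underestimate one by much either. For this, the arguments that we know of invoke a
theorem on pairs of subspaces of equal dimension. We show that a fact about two
unit vectors suffices: each is at the same distance from the line spanned by the
other.

\subsection{Notation}

We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$-th standard basis vector and
$x_i=e_i^\top x$. All norms are $2$-norms. The singular values of
$A\in\mathbb{R}^{n\times d}$ are $\sigma_1(A)\geq\sigma_2(A)\geq\cdots$, with
$\sigma_j(A)=0$ for $j>\min\{n,d\}$. The columns of $A$ indexed by
$\mathcal{K}\subseteq[d]$ form $\AK$. For $1\leq k\leq\rank(A)$, the matrix $A_k$
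is the sum of the $k$ leading terms of an SVD of $A$; if this sum is not unique,
any choice is allowed. We denote by $H$ the orthogonal projector onto
$\range(A_k)$, so that $HA=A_k$ and $\|(I-H)A\|=\sigma_{k+1}(A)$.

In \cite{SG} the result is phrased for a pivoted QR factorization $AP=QR$ with an
invertible leading $k\times k$ block $R_{11}$, and $\AK$ consists of the first $k$
columns of $AP$. That statement is the same as \eqref{eq:SG}, because
$\sigma_k(R_{11})=\sigma_k(\AK)$ and permuting columns changes neither ranges nor
singular values.

\subsection{Contributions}

\subsubsection*{An elementary proof}
Theorem~\ref{thm:main} establishes \eqref{eq:SG} under its original hypotheses. The
proof cites no earlier result. Beyond the definitions, it uses the
Cauchy--Schwarz and triangle inequalities, and the fact that an injective linear
map between spaces of the same finite dimension is onto.
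Table~\ref{tab:comparison} shows what it replaces; the other arguments are
discussed in Section~\ref{sec:related}.

\begin{table}[htb]
\centering\small
\caption{Ways to compare the leverage scores of two $k$-dimensional subspaces with
orthogonal projectors $H$ and $\tilde H$. The matrices $(U_1\ U_2)$ and
$(Q_1\ Q_2)$ are orthogonal, and $U_1,Q_1$ span the two subspaces.}
\label{tab:comparison}
\medskip
\begin{tabular}{ll}\hline
Argument & What makes the comparison two-sided\\\hline
Original proof \cite{SG} & the theorem $\|U_2^\top Q_1\|=\|Q_2^\top U_1\|$\\
Principal angles \cite{HIW} & principal vectors from the SVD of $U_1^\top Q_1$\\
Projectors, see \eqref{eq:projectors} & the theorem
  $\|H-\tilde H\|=\|(I-H)\tilde H\|$\\
Theorem~\ref{thm:main} & $\|x-\gamma u\|=\|u-\gamma x\|$ for paired unit vectors
  $x,u$\\\hline
\end{tabular}
\end{table}

\subsubsection*{A tight bound}
As a byproduct, Section~\ref{sec:tight} replaces the factor in parentheses in
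\eqref{eq:SG} by one that is also small when both scores are close to $1$, and
shows that the new factor cannot be improved. That section is not needed for the
proof of \eqref{eq:SG}.

\section{Basic properties}\label{sec:basic}

We first express a leverage score as a maximum over unit vectors, and then compare
two such maxima.

\subsection{Leverage scores as largest coordinates}

Let $B\neq0$ and let the columns of $W$ be an orthonormal basis of $\range(B)$. The
unit vectors of $\range(B)$ are the vectors $Wz$ with $\|z\|=1$, and by
Cauchy--Schwarz the largest value of $|e_i^\top Wz|$ is $\|e_i^\top W\|$. This
gives the well known formula
\begin{equation}\label{eq:max}
\sqrt{\theta_i(B)}=\max\{|x_i| : x\in\range(B),\ \|x\|=1\}.
\end{equation}

\subsection{Leverage scores of a column subset}

\begin{theorem}\label{thm:main}
Let $\AK$ consist of $k\geq1$ linearly independent columns of
$A\in\mathbb{R}^{n\times d}$, and set $\epsilon=\sigma_{k+1}(A)/\sigma_k(\AK)$.
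Then for every $i\in[n]$
\begin{equation}\label{eq:main}
\left|\sqrt{\theta_i(A_k)}-\sqrt{\theta_i(\AK)}\right|\leq\epsilon,
\end{equation}
and multiplying by $\sqrt{\theta_i(A_k)}+\sqrt{\theta_i(\AK)}$ gives \eqref{eq:SG}.
\end{theorem}

\begin{proof}
Both scores lie in $[0,1]$, so we may assume that $\epsilon<1$. A unit vector
$x=\AK z$ has $\|z\|\leq1/\sigma_k(\AK)$, and $(I-H)\AK$ is a submatrix of
$(I-H)A$. Hence
\begin{equation}\label{eq:residual}
\|x-Hx\|\leq\sigma_{k+1}(A)\|z\|\leq\epsilon<1.
\end{equation}
In particular $Hx\neq0$, so $Hx=\gamma u$ with $\|u\|=1$ and $0<\gamma\leq1$. Thus
$H$ maps $\range(\AK)$ injectively into $\range(A_k)$, and it is onto because both
spaces have dimension $k$. Therefore, as $x$ runs over the unit vectors of
$\range(\AK)$, its partner $u$ runs over all unit vectors of $\range(A_k)$. For
each pair,
\begin{equation}\label{eq:swap}
\|u-\gamma x\|^2=1-2\gamma u^\top x+\gamma^2=\|x-\gamma u\|^2\leq\epsilon^2.
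\end{equation}
Taking $i$-th coordinates gives $|u_i|\leq|x_i|+\epsilon$ and
$|x_i|\leq|u_i|+\epsilon$. So the maxima of $|u_i|$ and of $|x_i|$ over all pairs
differ by at most $\epsilon$, which by \eqref{eq:max} is \eqref{eq:main}.
\end{proof}

\section{A tight bound}\label{sec:tight}

Measuring the same pairs by angles gives more. For unit vectors $v,w$ let
$\angle(v,w)=\arccos(v^\top w)$. This is the usual distance on the unit sphere, and
in particular it satisfies the triangle inequality.

\begin{corollary}\label{cor:angles}
In the setting of Theorem~\ref{thm:main}, write
$\theta=\theta_i(A_k)=\cos^2\alpha$ and $\tilde\theta=\theta_i(\AK)=\cos^2\beta$
with $\alpha,\beta\in[0,\pi/2]$. Then $\sin|\beta-\alpha|\leq\epsilon$, and
\begin{equation}\label{eq:tight}
|\theta-\tilde\theta|\leq
\left(\sqrt{\theta(1-\tilde\theta)}+\sqrt{\tilde\theta(1-\theta)}\right)\epsilon.
\end{equation}
\end{corollary}

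\begin{proof}
The first claim is trivial if $\epsilon\geq1$. Otherwise take the pairs $x,u$ from
the proof of Theorem~\ref{thm:main}. Since $u^\top x=u^\top Hx=\gamma>0$,
inequality \eqref{eq:swap} reads $1-\gamma^2\leq\epsilon^2$, that is,
$\angle(x,u)\leq\arcsin\epsilon$. Hence
$|\angle(e_i,x)-\angle(e_i,u)|\leq\arcsin\epsilon$. By \eqref{eq:max}, and because
subspaces are closed under a change of sign, the minima of $\angle(e_i,x)$ and
$\angle(e_i,u)$ over all pairs are $\beta$ and $\alpha$. Thus
$|\beta-\alpha|\leq\arcsin\epsilon$. The second claim follows from the first and
the identity
\[
\cos^2\alpha-\cos^2\beta
=(\cos\alpha\sin\beta+\cos\beta\sin\alpha)\sin(\beta-\alpha).\qedhere
\]
\end{proof}

We next show that the ratio of the two sides of \eqref{eq:tight} can be brought
arbitrarily close to $1$, for every $k$ and any prescribed scores with
$0<|\theta-\tilde\theta|<1$.

\begin{proposition}\label{prop:tight}
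Let $k\geq1$ and let $\alpha,\beta\in[0,\pi/2]$ satisfy $0<|\beta-\alpha|<\pi/2$.
There are $A$ and $\mathcal{K}$ as in Theorem~\ref{thm:main} with
$\theta_1(A_k)=\cos^2\alpha$, $\theta_1(\AK)=\cos^2\beta$ and $\epsilon$
arbitrarily close to $\sin|\beta-\alpha|$.
\end{proposition}

\begin{proof}
Set $\phi=\beta-\alpha$, $\mu=\cos\phi/\sin\tau$ and $\nu=\sin\phi/\cos\tau$, where
$\tau>0$ is so small that $\mu>1>|\nu|$. Define
\[
B=\begin{pmatrix}\cos\alpha&-\sin\alpha\\ \sin\alpha&\cos\alpha\end{pmatrix}
\begin{pmatrix}\mu&0\\0&\nu\end{pmatrix}
\begin{pmatrix}\sin\tau&\cos\tau\\ \cos\tau&-\sin\tau\end{pmatrix},
\qquad
A=\begin{pmatrix}B&0\\0&\mu I_{k-1}\end{pmatrix},
\]
and $\mathcal{K}=[k+1]\setminus\{2\}$. The singular values of $A$ are $\mu$,
repeated $k$ times, and $|\nu|$. The range of $A_k$ has the orthonormal basis
$(\cos\alpha)e_1+(\sin\alpha)e_2,e_3,\dots,e_{k+1}$. The columns of $\AK$ are
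$(\cos\beta)e_1+(\sin\beta)e_2,\mu e_3,\dots,\mu e_{k+1}$. Hence the scores are as
stated, $\sigma_k(\AK)=1$, and $\epsilon=|\nu|\to|\sin\phi|$ as $\tau\to0$.
\end{proof}

For $\beta=\pi/2$ the left side of \eqref{eq:main} equals
$\cos\alpha=\sin|\beta-\alpha|$. So neither \eqref{eq:main} nor \eqref{eq:SG}
remains true if its right side is multiplied by a constant smaller than $1$.

\section{Related work}\label{sec:related}

Inequality \eqref{eq:SG} is due to Sobczyk and Gallopoulos \cite{SG}. In the
notation of Table~\ref{tab:comparison}, with $U_1$ spanning $\range(A_k)$ and $Q_1$
spanning $\range(\AK)$, they bound $\|(I-H)Q_1\|$ by combining the QR factorization
with the SVD. They transfer the bound to $\|(I-\tilde H)U_1\|$ by a lemma resting
on the theorem on distances between subspaces in \cite[Thm.~2.5.1]{GVL}, and then
split $e_i^\top(H-\tilde H)e_i$ into two terms. Our \eqref{eq:residual} is their
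first step, written for a single vector. Estimates of this type go back to the work
on subset selection of Golub, Klema and Stewart \cite{GKS} and of Chan and Hansen
\cite{CH}.

The shortest other proof that we can assemble from the literature is
\begin{equation}\label{eq:projectors}
\bigl|\|He_i\|-\|\tilde He_i\|\bigr|
\leq\|H-\tilde H\|
=\|(I-H)\tilde H\|
\leq\epsilon.
\end{equation}
The first step is used for leverage scores in \cite[Lemma~G.3]{GSYZ}, and the other
two follow the pattern of Drineas and Ipsen \cite[Thm.~2.1]{DI}. The last step is
equivalent to \eqref{eq:residual}, and the difficulty sits in the equality, which
fails in general for projectors of different ranks. Its usual proof has two parts.
One is the formula
$\|H-\tilde H\|=\max\{\|(I-H)\tilde H\|,\|(I-\tilde H)H\|\}$. The other is the
equality of these two norms, obtained from the singular values of $U_1^\top Q_1$ or
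from the CS decomposition; cf.~\cite{GVL}. The proof of Theorem~\ref{thm:main} uses
neither part and never introduces $\tilde H$. After \eqref{eq:residual} it needs
only a dimension count and the expansion of a square.

Holodnak, Ipsen and Wentworth \cite[Thm.~2.2]{HIW} bound differences of leverage
scores in terms of principal angles. Their bound contains the factor
$2\sqrt{\theta(1-\theta)}$, so it already exhibits the first order behaviour of
\eqref{eq:tight}. More recently, Palitta and Portaro \cite[Thm.~4]{PP} analyzed the
scores returned by the randomized range finder, using the fact that
$\|H-\tilde H\|$ is the sine of the largest principal angle.

The individual ingredients of our proof are classical. For the variational
description of leverage scores see, e.g., \cite[\S 10.5]{EKN}. That a projector
restricts to a bijection between nearby subspaces is a standard device of
perturbation theory \cite[Ch.~I, \S 6]{Kato}. Identity \eqref{eq:swap} is the
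one-dimensional case of the symmetry of the distance between subspaces, and the
reduction of subspace angles to plane geometry is developed by Wedin \cite{Wedin}
by means of the SVD; see also \cite{Taslaman}. What we add is the observation that,
because of \eqref{eq:max}, the one-dimensional case is all that \eqref{eq:SG}
requires.

\section{Conclusions}

We have proved the leverage score bound of \cite{SG} by comparing unit vectors one
pair at a time, and obtained its tight form from the same pairs. The argument does
not depend on how the columns are chosen, so it can be combined with any selection
method that bounds $\sigma_k(\AK)$ from below. The examples of
Proposition~\ref{prop:tight} use a deliberately poor choice of columns. A natural
next question is how much smaller the error must be when the columns come from a
strong rank revealing factorization.

\end{document}
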